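\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{asp}{Assumption}

\begin{document}

\title[Representer theorems below quadratic width]{\bf Representer theorems below quadratic width\\ for deep neural reproducing kernel Banach spaces}
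\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Representer theorems show that regularized learning over infinitely wide networks is solved by finite ones. For deep integral reproducing kernel Banach spaces, the theorem of Bartolucci, De Vito, Rosasco and Vigogna gives widths exponential in the depth, and the best counting arguments reduce them to the order of $N^2$, where $N$ is the sample size. We study when this order can be beaten. In general it cannot: the optimal bound is exactly $N(N+1)/2$, and it is attained in all layers but the last at once, even with scalar outputs. The answer changes for the discrete neural spaces, which model fully connected networks whose $k$-th neuron is damped by a factor $\beta_k$. For any continuous activation, depth and output dimension, the $k$-th neuron of an optimal layer requires about $\sqrt{1-\beta_k/\beta_{k-1}}$ samples. In particular, under geometric damping every minimizer has $O(N)$ neurons per layer. For every log-convex damping, we determine the sample size needed to force a given width up to a factor $\sqrt{\log N}$. The worst-case width is $\Theta(N)$ for $\beta_k=r^k$, it is $N^{2/(1+\gamma)+o(1)}$ for $\beta_k=e^{-k^\gamma}$, and it is $\Theta(N^2)$ for $\beta_k=k^{-\alpha}$.
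\end{abstract}

\maketitle

\section{Introduction}

An infinitely wide layer of a neural network can be described by a measure, and penalizing its total variation favors layers with few neurons. Representer theorems quantify this effect, bounding the width of an optimal network in terms of the number $N$ of samples. For shallow networks with scalar output, $N$ neurons are enough, see e.g.\ \cite{shallow}.

For deep networks, a representer theorem was obtained in \cite{PN} for the ReLU, under rank constraints on the layers. Bartolucci, De Vito, Rosasco and Vigogna \cite{BDRV} removed these constraints by composing vector-valued reproducing kernel Banach spaces (RKBS). Their main result \cite[Theorem 5.3]{BDRV} provides a minimizer whose widths satisfy $d_\ell\le Nd_{\ell+1}$. With $L$ hidden layers and $p$ outputs, the first hidden layer may thus have $pN^L$ neurons.

The best depth-independent bounds for penalties of this kind are quadratic. In \cite{SPLN}, a vector-valued layer with a continuous activation is shown to need at most $N^2$ neurons, by an argument that can be applied layer by layer. For weight decay and homogeneous activations, \cite{JGHG} gives the bound $N(N+1)$ and an example requiring $N^2/4$ neurons, and the recent function space theory of \cite{OP} works with width $N^2$. Width $N$ is obtained in \cite{HSB} for chains of kernels. These spaces, like the deep variation spaces of \cite{NN}, carry a different regularizer, so their representer theorems do not apply to the problem of \cite{BDRV}.

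In this paper we keep the spaces and the objective of \cite{BDRV}, and we go below the quadratic order. Our main result concerns the layers that model ordinary fully connected networks in \cite[Section 6]{BDRV}. They have countably many neurons, and the representer theorem of \cite{BDRV} requires the $k$-th neuron to be multiplied by a factor $\beta_k\to0$. We show that this damping governs the width. If $\ka_k=1-\beta_k/\beta_{k-1}$, the number $K$ of neurons in any such layer of any minimizer satisfies
\[
 \sum_{2\le k\le K,\ \ka_k\ge\ka}\sqrt{\ka_k}\le CN\sqrt{\log(e/\ka)}\qquad\text{for all }\ka\in(0,1],
\]
where $C$ is an absolute constant. For $\beta_k=2^{-k}$, this replaces $pN^L$ by $O(N)$, whatever the activation, the loss, the depth and the output dimension.

We complement this bound with two lower bounds. The first shows that some structure is needed to beat $N^2$: under the hypotheses of \cite[Theorem 5.3]{BDRV}, the optimal width is exactly $N(N+1)/2$. The corresponding upper bound is the classical count of support points in optimal design \cite{Puk}, a subject whose link to group sparsity is described in \cite{SP}. Our contribution here is that the count is attained by deep networks with one output, in all layers but the last simultaneously. The second lower bound shows that the square root in the inequality above is the right function of $\ka_k$, already for the clipped ReLU. Table~\ref{tab:widths} lists the resulting widths. A logarithmic gap remains in its third row.

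Section~\ref{sec:prelim} explains the mechanism informally, and Section~\ref{sec:spaces} recalls the function spaces. We prove the representer theorem in Section~\ref{sec:rep} and the lower bounds in Section~\ref{sec:opt}. Appendix~\ref{sec:app} contains the variational lemmas on a single layer.

\begin{table}[h]
\caption{Worst-case width of optimal networks. Constants in the last three rows depend only on $\beta$. The bound of \cite{BDRV} at layer $\ell$ is $pN^{L+1-\ell}$ in every row.}\label{tab:widths}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textsf{space} & \textsf{upper bound} & \textsf{lower bound}\\
\midrule
deep integral or neural RKBS & $N(N+1)/2$ & $N(N+1)/2$\\
discrete, $\beta_k=k^{-\alpha}$, $\alpha>0$ & $N(N+1)/2$ & $cN^2$\\
discrete, $\beta_k=e^{-k^\gamma}$, $0<\gamma<1$ & $C(N^2\log(eN))^{1/(1+\gamma)}$ & $cN^{2/(1+\gamma)}$\\
discrete, $\beta_k=r^k$, $0<r<1$ & $CN$ & $cN$\\
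\bottomrule
\end{tabular}
\end{table}

\section{Preliminary Discussion}\label{sec:prelim}

\subsection*{Counting dimensions}
On the training set, the $k$-th neuron of a layer is a vector $a_k\in\R^N$. If $w_k$ is its outgoing weight, the layer computes $\sum_ka_k\otimes w_k$ at cost $\sum_k\|w_k\|$. The usual proofs freeze the other layers and remove neurons as long as the tensors $a_k\otimes w_k$ are linearly dependent. The frozen problem is convex, and its solution may be unique and have order $N^2$ atoms.

\subsection*{Moving neurons}
In a fully connected layer, neurons can be permuted without changing the cost of the previous layer. With damping, a neuron becomes cheaper when it moves to an earlier slot. The effective penalty is thus a group version of the nonconvex sorted $\ell^1$ penalty of \cite{HSY}. In particular, deleting one neuron lets all later neurons advance by one slot.

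We use this observation twice. If there are many more than $N$ neurons, most of them can be deleted cheaply, so optimality forces the weights to decay quickly. On the other hand, the weights cannot range over more than $2N+1$ well separated scales, since otherwise it pays to delete one neuron and enlarge a much smaller one. Comparing the two facts bounds the width.

\section{Deep Integral and Neural RKBS}\label{sec:spaces}

The definitions in this section follow \cite{BDRV}. Parameter spaces are Hausdorff, locally compact and second countable. For a Hilbert space $H$, we write $\mm(\Theta,H)$ for the $H$-valued Borel measures of bounded variation, with norm $\|\mu\|_{\TV}=|\mu|(\Theta)$.

\begin{dfn}[Deep integral RKBS]
Let $L\ge1$, let $\xx_0$ be a set, let $\xx_1,\dots,\xx_L$ be Hilbert spaces, and let $\xx_{L+1}=\R^p$. For $\ell=0,\dots,L$, take a parameter space $\Theta_\ell$ and a basis function $\rho_\ell:\xx_\ell\times\Theta_\ell\to\R$ with $\rho_\ell(x,\cdot)\in\cc_0(\Theta_\ell)$ for all $x$. A \emph{network} is a tuple $\mu=(\mu_0,\dots,\mu_L)$ with $\mu_\ell\in\mm(\Theta_\ell,\xx_{\ell+1})$. It computes $f_\mu(x)=x^{(L+1)}$, where
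\[
 x^{(0)}=x,\qquad x^{(\ell+1)}=\int_{\Theta_\ell}\rho_\ell(x^{(\ell)},\theta)\,{\rm d}\mu_\ell(\theta).
\]
The \emph{width} $d_\ell$ is the cardinality of the support of $\mu_\ell$, and $d_{L+1}=p$. The \emph{deep integral RKBS} $\hh^{\rm deep}$ is the set of all $f_\mu$, with the complexity measure $\Phi(f)=\inf\{\sum_\ell\|\mu_\ell\|_{\TV}:f_\mu=f\}$.
\end{dfn}

The space is a \emph{neural RKBS} if each $\xx_\ell$ consists of functions on $\Theta_\ell$, $\rho_0(x,\theta)=x(\theta)$, and $\rho_\ell(x,\theta)=\sigma(x(\theta)+c_\ell(\theta))\beta_\ell(\theta)$ for $\ell\ge1$, with an activation $\sigma$ and scalar functions $c_\ell,\beta_\ell$.

\begin{dfn}[Discrete layers]
A \emph{damping} is a sequence $\beta_1\ge\beta_2\ge\dots>0$ tending to zero. A layer $\ell\in\{1,\dots,L\}$ is \emph{discrete}, with damping $\beta$ and continuous activation $\sigma$, if $\xx_\ell=\ell^2(\{1,2,\dots\})$, $\Theta_\ell=\{0,1,\dots\}$ and
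\[
 \rho_\ell(x,0)=1,\qquad \rho_\ell(x,k)=\beta_k\sigma(x_k),\quad k\ge1.
\]
Writing $\mu_\ell=\sum_{k\ge0}w_k\delta_k$, we let $K_\ell=\#\{k\ge1:w_k\ne0\}$ be its number of neurons. A \emph{discrete neural RKBS} has $\xx_0=\R^d$, $\Theta_0=\{0,\dots,d\}$, $\rho_0(x,0)=1$, $\rho_0(x,j)=x_j$, and all other layers discrete with the same $\beta$ and $\sigma$.
\end{dfn}

Monotonicity is no restriction, since a positive sequence tending to zero can be sorted. We set
\[
 \ka_k=1-\frac{\beta_k}{\beta_{k-1}}\quad(k\ge2),\qquad \Sigma_\beta(K)=\sqrt K+\sum_{k=2}^K\sqrt{\ka_k}.
\]
The damping is log-convex exactly when $\ka_k$ is nonincreasing.

\begin{rmk}
In a discrete neural RKBS, a network with all $K_\ell$ finite is a fully connected feed-forward network of widths $K_1,\dots,K_L$. The affine map leaving a hidden layer has bias $w_0$ and columns $W_{\cdot k}=\beta_kw_k$, and it costs $\|w_0\|+\sum_k\beta_k^{-1}\|W_{\cdot k}\|$.
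\end{rmk}

\section{Representer Theorems for Deep Neural Networks}\label{sec:rep}

Fix samples $(x_i,y_i)\in\xx_0\times\R^p$, $i=1,\dots,N$, and a loss $\mathcal L:\R^p\times\R^p\to[0,\infty)$, and let $\rr(f)=\frac1N\sum_i\mathcal L(f(x_i),y_i)$. Any regularization parameter is absorbed in $\mathcal L$. By a \emph{minimizer} we mean a network minimizing
\[
 \cS(\mu)=\rr(f_\mu)+\sum_{\ell=0}^L\|\mu_\ell\|_{\TV}.
\]
By the definition of $\Phi$, for any minimizer the function $f_\mu$ minimizes $\rr+\Phi$ over $\hh^{\rm deep}$, and $\Phi(f_\mu)=\sum_\ell\|\mu_\ell\|_{\TV}$.

\begin{asp}\label{asp}
The loss is lower semicontinuous in its first entry. For $\ell=1,\dots,L$, the space $\xx_\ell$ is a reproducing kernel Hilbert space on $\Theta_\ell$ with continuous kernel, and $\rho_\ell(x,\theta)=\widetilde\rho_\ell(x(\theta),\theta)$ with $\widetilde\rho_\ell$ continuous. Moreover, $\rho_\ell(x,\cdot)$ vanishes at infinity uniformly for $x$ in bounded sets.
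\end{asp}

\begin{rmk}
This is weaker than the hypotheses of \cite[Theorem 5.3]{BDRV}, where the loss is continuous and a Lipschitz condition gives $|\rho_\ell(x,\theta)|\le|\rho_\ell(0,\theta)|+C_\ell\|x\||\beta_\ell(\theta)|$ with $\beta_\ell\in\cc_0(\Theta_\ell)$. Every discrete layer satisfies Assumption~\ref{asp}, if sequences are extended by zero at $k=0$.
\end{rmk}

\begin{thm}[Representer theorem for deep integral RKBS]\label{thm:main}
Under Assumption~\ref{asp}, the following statements hold.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=4pt]
\item There is a minimizer with $d_\ell\le\min\{Nd_{\ell+1},N(N+1)/2\}$ for all $\ell=0,\dots,L$.
\item For every minimizer and every discrete layer $\ell$, the number $K_\ell$ is finite and
\begin{equation}\label{eq:main}
 \sum_{2\le k\le K_\ell,\ \ka_k\ge\ka}\sqrt{\ka_k}\le CN\sqrt{\log(e/\ka)}\qquad\text{for all }\ka\in(0,1],
\end{equation}
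where $C$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}
{\it Existence of a minimizer.}
Take a minimizing sequence $\mu^n$. By Lemma~\ref{lem:finite}, applied to each layer at the points $x_i^{(\ell)}$, we may assume that $\mu^n_\ell=\sum_{k=1}^{N^2+1}w^n_{\ell k}\delta_{\theta^n_{\ell k}}$, where $\sum_k\|w^n_{\ell k}\|=\|\mu^n_\ell\|_{\TV}$ is bounded. Along a subsequence, $w^n_{\ell k}\to w_{\ell k}$ weakly and $\theta^n_{\ell k}\to\theta_{\ell k}$ in the one-point compactification of $\Theta_\ell$. Let $\mu_\ell$ be the sum of $w_{\ell k}\delta_{\theta_{\ell k}}$ over the $k$ with $\theta_{\ell k}\neq\infty$.

If $z_n\to z$ weakly in $\xx_\ell$ and $\theta_n\to\theta\in\Theta_\ell$, then $z_n(\theta_n)\to z(\theta)$ by continuity of the kernel, so $\rho_\ell(z_n,\theta_n)\to\rho_\ell(z,\theta)$. If instead $\theta_n\to\infty$, then $\rho_\ell(z_n,\theta_n)\to0$. By induction on $\ell\ge1$, the points $x_i^{(\ell)}$ of $\mu^n$ converge weakly to those of $\mu$. Hence $f_{\mu^n}(x_i)\to f_\mu(x_i)$, and $\mu$ is a minimizer by lower semicontinuity of the loss and weak lower semicontinuity of the norms.

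\smallskip
{\it Moves.}
Consider an atomic layer $\mu_\ell=\sum_kw_k\delta_{\theta_k}$ of a minimizer, with distinct $\theta_k$. For the $k$ with $w_k\ne0$, put
\[
 a_k=\bigl(\rho_\ell(x_i^{(\ell)},\theta_k)\bigr)_{i=1}^N\in\R^N,\qquad m_k=\|w_k\|,\qquad u_k=w_k/m_k.
\]
A \emph{move} is a finitely supported family $h=(h_k)$ in $\xx_{\ell+1}$, indexed by these $k$, such that $\sum_ka_k\otimes h_k=0$. Replacing $w_k$ by $w_k+h_k$ does not change the network on the data. Therefore
\begin{equation}\label{eq:excess}
 E(h):=\sum_k\bigl(\|w_k+h_k\|-m_k\bigr)\ge0\qquad\text{for every move }h.
\end{equation}
By Lemma~\ref{lem:first}, there is a linear map $\Lambda$ on $\R^N$ with $\Lambda a_k=u_k$ for all $k$.

\smallskip
{\it Proof of} (a).
Choose a minimizer with least $\sum_\ell d_\ell$, and fix a layer. Suppose that $\sum_kt_ka_k\otimes u_k=0$ with $t\ne0$. Then $(t_ku_k)$ is a move, and $\sum_kt_k=0$ by Lemma~\ref{lem:first}. For the largest $s$ such that all $m_k+st_k\ge0$, the weights $(m_k+st_k)u_k$ give a minimizer with fewer atoms. Hence the tensors $a_k\otimes u_k=a_k\otimes\Lambda a_k$ are linearly independent. So are the symmetric tensors $a_k\otimes a_k$, and $d_\ell\le N(N+1)/2$.

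For $\ell<L$, projecting the $w_k$ onto the span of the kernel sections at the support of $\mu_{\ell+1}$ preserves $f_\mu$. By optimality, the $w_k$ already lie in this span. Thus, for every $\ell\le L$, the $u_k$ span at most $d_{\ell+1}$ dimensions, and $d_\ell\le Nd_{\ell+1}$.

\smallskip
{\it Proof of} (b){\it : shifting neurons.}
Fix any minimizer and a discrete layer $\ell$. We leave the bias $w_0$ untouched. Since $\beta_k\to0$ and each sequence $x_i^{(\ell)}$ is bounded, an infinite family of neurons would have $a_k\to0$, against $\|\Lambda a_k\|=1$. So $K=K_\ell$ is finite.

Let $\pi$ be a permutation of finitely many positive integers. Compose $\mu_{\ell-1}$ with the isometry of $\ell^2$ that sends coordinate $k$ to coordinate $\pi(k)$, and place the weight $(\beta_k/\beta_{\pi(k)})w_k$ at $\pi(k)$. This preserves both $f_\mu$ and $\|\mu_{\ell-1}\|_{\TV}$. Moving neurons to earlier slots does not increase the cost, so we may assume that they occupy the slots $1,\dots,K$.

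Now apply a move with $h_k=-w_k$, and then shift the neurons $k+1,\dots,K$ down by one slot. The shift multiplies the cost of neuron $j>k$ by $1-\ka_j$. Optimality gives
\begin{equation}\label{eq:shift}
 \sum_{k<j\le K}\ka_j\|w_j+h_j\|\le E(h)\qquad\text{for every move with }h_k=-w_k.
\end{equation}
In the next steps, $J\subset\{2,\dots,K\}$ is any nonempty set on which $\ka_k\ge\ka$, and $\ve=\ka/8$.

\smallskip
{\it The weights decay.}
Let $\tau_k$, $k\in J$, be given by Lemma~\ref{lem:delete}, and let $J'=\{k\in J:\tau_k\le1/2\}$. Since $\sum\tau_k\le N$, we have $|J\setminus J'|\le2N$. Put $S_k=\sum_{j\in J,\,j>k}\ka_jm_j$. For $k\in J'$, insert the move of Lemma~\ref{lem:delete} in \eqref{eq:shift}. Using
\[
 \|w_j+h_j\|\ge m_j-\|h_j\|\ge\frac{m_j}2-\frac{\|h_j\|^2}{2m_j}
\]
and $\ka_j\le1$, we obtain $S_k/2-\tau_km_k\le\tau_km_k$, that is,
\[
 S_k\le4\tau_km_k\le2m_k .
\]
Let $r_k=\min\{1,\ka_k/(4\tau_k)\}$. Then $S_k+\ka_km_k\ge(1+r_k)S_k\ge2^{r_k}S_k$ for $k\in J'$. For $k<j$ in $J'$, write $r(k,j)$ for the sum of $r_i$ over $i\in J'$ with $k<i<j$. Chaining the last inequality over these $i$ yields
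\begin{equation}\label{eq:decay}
 2m_k\ge S_k\ge2^{r(k,j)}\ka\,m_j .
\end{equation}

\smallskip
{\it There are few scales.}
Suppose that $k_1<\dots<k_n$ in $J$ satisfy $m_{k_{s+1}}\le\ve^5m_{k_s}$ for all $s<n$. Then $n\le2N+1$. Indeed, otherwise Lemma~\ref{lem:scales} provides an index $s$ and a move with
\[
 h_{k_s}=-w_{k_s},\qquad \|w_{k_{s+1}}+h_{k_{s+1}}\|\ge m_{k_s},\qquad E(h)<\ka\,m_{k_s},
\]
which contradicts \eqref{eq:shift}.

\smallskip
{\it Conclusion.}
Let $A=\log_2(2\ka^{-1}\ve^{-5})$. If $J'\ne\emptyset$, let $k_1=\min J'$, and let $k_{s+1}$ be the first $j>k_s$ in $J'$ with $r(k_s,j)\ge A$, as long as there is one. By \eqref{eq:decay} and the previous step, this produces at most $2N+1$ indices. They cut $J'$ into intervals, each starting at some $k_s$, on which the $r_i$ sum to at most $A+2$. Hence
\[
 \sum_{k\in J'}r_k\le B:=(2N+1)(A+2)\le C_1N\log(e/\ka),
\]
with $C_1$ absolute. If $r_k<1$, then $\sqrt{\ka_k}=2\sqrt{\tau_kr_k}$, while at most $B$ indices of $J'$ have $r_k=1$. By the Cauchy--Schwarz inequality,
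\begin{equation}\label{eq:almost}
 \sum_{k\in J}\sqrt{\ka_k}\le2N+2\sqrt{NB}+B\max_{k\in J}\sqrt{\ka_k}.
\end{equation}
Let $\lambda=\log(e/\ka)\ge1$. On the set where $\ka\le\ka_k<1/\lambda$, the right-hand side of \eqref{eq:almost} is $O(N\sqrt\lambda)$. On the set where $\ka_k\ge1/\lambda$, we apply \eqref{eq:almost} with $1/\lambda$ in place of $\ka$, and obtain $O(N\log(e\lambda))=O(N\sqrt\lambda)$. Adding the two bounds proves \eqref{eq:main}.
\end{proof}

\begin{cor}[Representer theorem for discrete neural RKBS]\label{cor:discrete}
Consider a discrete neural RKBS of any depth, with any continuous activation and a lower semicontinuous loss. There is a minimizer with
\[
 \Sigma_\beta(K_\ell)\le CN\sqrt{\log(eN)},\qquad\ell=1,\dots,L,
\]
where $C$ is absolute. Moreover, every minimizer satisfies, at every hidden layer,
\begin{alignat*}{2}
 K_\ell&\le C_rN&&\text{if }\beta_k=r^k,\ 0<r<1,\\
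 K_\ell&\le C_\gamma\bigl(N^2\log(eN)\bigr)^{1/(1+\gamma)}\qquad&&\text{if }\beta_k=e^{-k^\gamma},\ 0<\gamma<1.
\end{alignat*}
\end{cor}

\begin{proof}
For the first claim, take the minimizer in (a), so that $K_\ell\le N^2$, and use \eqref{eq:main} with $\ka=N^{-2}$. The terms with $\ka_k<N^{-2}$ sum to at most $N$. For $\beta_k=r^k$, take $\ka=1-r$. For $\beta_k=e^{-k^\gamma}$, the rates $\ka_k$ decrease and are of order $k^{\gamma-1}$. If $K_\ell\ge2$, the choice $\ka=\ka_{K_\ell}$ gives $K_\ell^{1+\gamma}\le C'_\gamma N^2\log(eK_\ell)$, which implies the claim.
\end{proof}

For homogeneous activations, rescaling a neuron can take the place of shifting it, and the rate of damping becomes irrelevant.

\begin{prop}[ReLU layers]\label{prop:relu}
If a discrete layer has $\sigma(st)=s\sigma(t)$ for all $s>0$, then every minimizer has $K_\ell<2N$.
\end{prop}

\begin{proof}
Write ${\rm d}\mu_{\ell-1}=g\,{\rm d}|\mu_{\ell-1}|$ with $\|g\|=1$, and fix a neuron $k$. Multiplying the coordinate $g_k$ by $s>0$ and $w_k$ by $1/s$ preserves $f_\mu$. Hence $\int\sqrt{1+(s^2-1)g_k^2}\,{\rm d}|\mu_{\ell-1}|+m_k/s$ is minimal at $s=1$, and $\int g_k^2\,{\rm d}|\mu_{\ell-1}|=m_k$. Apply Lemma~\ref{lem:delete} to all the neurons. If $\tau_k\le1/2$, we can delete neuron $k$ at an extra cost of at most $m_k/2$. We can then set $g_k=0$, saving $\int(1-\sqrt{1-g_k^2})\,{\rm d}|\mu_{\ell-1}|>m_k/2$. So all $\tau_k$ exceed $1/2$, while their sum is at most $N$.
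\end{proof}

\section{Optimality of the Widths}\label{sec:opt}

\subsection*{Deep neural RKBS}
We first show that Theorem~\ref{thm:main}(a) is an equality in the worst case for scalar outputs. The construction makes each layer much more expensive than all earlier ones, so that it dictates the values they must produce.

\begin{thm}[Exact widths]\label{thm:exact}
For all $N,L\ge1$ there are a neural RKBS of depth $L$ with $p=1$, finite parameter spaces and Lipschitz activation, $N$ samples, and a multiple of the square loss, such that every minimizer has
\[
 d_0=\dots=d_{L-1}=N(N+1)/2,\qquad d_L=N.
\]
\end{thm}

Such a space also satisfies the hypotheses of \cite[Theorem 5.3]{BDRV}.

\begin{proof}
{\it A rigid layer.}
Let $M=N(N+1)/2$ and $\Theta_\ell=\{1,\dots,n_\ell\}$, where $n_\ell=M$ for $\ell<L$ and $n_L=N$. No nonzero quadratic form vanishes on $(0,\infty)^N$, so this set contains $M$ unit vectors whose tensor squares are linearly independent. For every $\ell<L$, call them $b^\ell_k$, and let $T_\ell$ be the identity of $\R^N$. Let $(b^L_k)$ be a basis of $\R^N$ made of probability vectors with positive entries, and let $T_La=\sum_ia_i$. In all cases the $b_k^\ell$ span $\R^N$ and have norm at most one. Put $Y_\ell=\sum_kb^\ell_k\otimes T_\ell b^\ell_k$, a sum of linearly independent tensors.

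Suppose that, with inequalities understood entrywise,
\begin{equation}\label{eq:rigid}
 0\le a_k\le b_k^\ell\quad\text{for all }k,\qquad\sum_ka_k\otimes v_k=Y_\ell .
\end{equation}
Then $n_\ell=\sum_k\langle T_\ell a_k,v_k\rangle\le\sum_k\|v_k\|$. In case of equality, each $k$ with $v_k\ne0$ has $a_k=b_k^\ell$ and $v_k=\|v_k\|T_\ell b_k^\ell$, and linear independence gives $\|v_k\|=1$ for all $k$. By compactness there is $\gamma>0$ such that, under \eqref{eq:rigid},
\begin{equation}\label{eq:stable}
 \sum_k\|v_k\|\le n_\ell+\gamma\quad\Longrightarrow\quad v_k\ne0\text{ and }a_k>b_k^\ell/2\text{ for all }k.
\end{equation}

\smallskip
{\it The space.}
Put $Q=1+M/\gamma$ and $V=\sum_\ell Q^\ell n_\ell$. Let $z_i=\sum_kb^0_{ki}b^0_k$, so that $Y_\ell=\sum_ie_i\otimes z_i$ for $\ell<L$. Let $t^\ell_{ki}=\langle z_i,b_k^\ell\rangle\in(0,V]$, and let $t_*$ be the least of these numbers. Fix $R$ with $V/R\le t_*/2$ and $1/R\le b^\ell_{ki}/2$ for all $\ell,k,i$. For $0<s\le t_*/2$, define
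\[
 \psi_{\ell k}(t)=\max_{1\le j\le N}R^jb^\ell_{kj}\bigl(1-|R^{-j}t-t^\ell_{kj}|/s\bigr)_+ .
\]
These functions are Lipschitz and supported in $[0,P]$, where $P=2VR^N$. Let the offsets $c_\ell(k)$ be distinct multiples of $3P$, and let $\sigma=\sum_{\ell\ge1,k}\psi_{\ell k}(\cdot-c_\ell(k))$. Then $\sigma(t+c_\ell(k))=\psi_{\ell k}(t)$ for $|t|\le P$.

For $1\le\ell\le L$, take $\beta_\ell\equiv Q^{-\ell}$ and $\xx_\ell=\R^N$, regarded as a space of functions on $\Theta_\ell$ through $x(k)=\langle x,b^\ell_k\rangle$. Take $\xx_0=\R^M$, the data $x_i(k)=R^ib^0_{ki}$ and $y_i=R^i\sum_kb^L_{ki}$, and the loss $|y-y'|^2/s$.

\smallskip
{\it Networks of cost at most $V$.}
Write $\mu_\ell=Q^\ell\sum_kv^\ell_k\delta_k$, and suppose that $\sum_\ell\|\mu_\ell\|_{\TV}\le V$. Put
\[
 a^\ell_{ki}=Q^\ell R^{-i}\rho_\ell(x_i^{(\ell)},k),\qquad \widehat x_i^{\,\ell+1}=R^{-i}x_i^{(\ell+1)}=\sum_ka^\ell_{ki}v_k^\ell .
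\]
We claim that $0\le a_k^\ell\le b_k^\ell$. For $\ell=0$ we have $a_k^0=b_k^0$. If the claim holds for $\ell-1$, then $\|\widehat x_i^{\,\ell}\|\le V$, so $a^\ell_{ki}=R^{-i}\psi_{\ell k}(R^i\langle\widehat x_i^{\,\ell},b_k^\ell\rangle)$. In this maximum, the terms $j>i$ vanish and the terms $j<i$ contribute at most $1/R\le b_{ki}^\ell/2$. This proves the claim. It also shows that, for $\ell\ge1$,
\begin{equation}\label{eq:pin}
 a^\ell_{ki}>b^\ell_{ki}/2\quad\Longrightarrow\quad|\langle\widehat x_i^{\,\ell}-z_i,b_k^\ell\rangle|<s,
\end{equation}
and that $\widehat x_i^{\,\ell}=z_i$ implies $a^\ell_{ki}=b^\ell_{ki}$. Thus the network $v_k^\ell=T_\ell b_k^\ell$ interpolates the data at cost $V$. Every minimizer therefore has cost at most $V$ and total squared error at most $NVs$.

\smallskip
{\it Passing to the limit.}
Suppose that, along a sequence $s\to0$, there are minimizers with a vanishing weight. Along a subsequence, the same weight vanishes and all $a_k^\ell$ and $v_k^\ell$ converge. The limit interpolates the data, so it satisfies \eqref{eq:rigid} at layer $L$. Suppose that it satisfies \eqref{eq:rigid} at all layers $j\ge\ell$. Each layer $j>\ell$ then costs at least $Q^jn_j$, whence
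\[
 Q^\ell\sum_k\|v_k^\ell\|\le\sum_{j\le\ell}Q^jn_j\le Q^\ell(n_\ell+\gamma).
\]
By \eqref{eq:stable}, all $v_k^\ell\ne0$ and $a_k^\ell>b_k^\ell/2$. If $\ell\ge1$, then \eqref{eq:pin} applies eventually along the sequence. It gives $\widehat x_i^{\,\ell}=z_i$ in the limit, which is \eqref{eq:rigid} at layer $\ell-1$. By induction, no weight vanishes in the limit. This contradiction proves the theorem for all small $s$.
\end{proof}

\subsection*{Discrete neural RKBS}
By Corollary~\ref{cor:discrete}, forcing $K$ neurons takes $N\ge c\,\Sigma_\beta(K)/\sqrt{\log(eN)}$ samples. We now show that $C\,\Sigma_\beta(K)$ samples suffice. In view of Proposition~\ref{prop:relu}, the activation cannot be the ReLU.

\begin{thm}[Lower bound for discrete layers]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\beta$ be a log-convex damping, let $\sigma(t)=\min\{1,\max\{0,t\}\}$, and let $K\ge1$ and $N\ge C\,\Sigma_\beta(K)$. Then there are $N$ samples in $\R^3\times\R^{2N}$ and a multiple of the square loss such that every minimizer over the discrete neural RKBS of depth one has $K_1\ge K$.
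\end{thm}

The quantity $\Sigma_\beta(K)$ is of order $\sqrt K$, $K^{(1+\gamma)/2}$ and $K$ for the three dampings of Table~\ref{tab:widths}. This gives the lower bounds listed there.

\begin{proof}
The rates $\ka_k$ are nonincreasing and $\beta_k\to0$, so the prices $\om_k=1/\beta_k$ increase strictly. Fix a small absolute constant $\zeta\in(0,1/288]$. The constants in $O(\zeta)$ are absolute. We build a reference network with at least $K$ neurons, and show by duality that leaving one of its slots empty is more expensive.

\smallskip
{\it Groups and stars.}
Split the slots $1,2,\dots$ into consecutive \emph{groups} until slot $K$ is covered, and let $K'$ be the last slot used. The group starting at $k_0$ has \emph{scale} $\om=\om_{k_0}$ and consists of $n^2$ slots, where
\[
 n=\max\Bigl\{1,\Bigl\lfloor\min\bigl\{\sqrt{k_0},\sqrt{\zeta/(4\ka_{k_0+1})}\bigr\}\Bigr\rfloor\Bigr\}.
\]
Split it into $n$ \emph{stars} of $n$ consecutive slots. Number all stars $t=1,2,\dots$ in order. For star $t$, let $q^t=(q_1,\dots,q_n)$ list the values $\om_k^2/\om^2$ on its slots. Then
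\[
 1\le q_1<\dots<q_n\le1+\zeta,\qquad q_n-q_1\le\zeta/n .
\]
This is trivial for $n=1$. Otherwise $n^2\ka_{k_0+1}\le\zeta/4$, and Bernoulli's inequality gives $q_n\le(1-2n^2\ka_{k_0+1})^{-1}$ and $q_n-q_1\le2n\ka_{k_0+1}q_n$.

Give each group $2n$ sample indices of its own: a \emph{hub} for each star, followed by $n$ \emph{anchors}. This amounts to $2/n$ indices per slot. A slot $k$ of the group satisfies $j:=\lceil k/2\rceil\le k_0\le K$, so $2/n$ is at most an absolute constant times $j^{-1/2}+\sqrt{\ka_{j+1}}$. Summing over $k$, we use at most $C\,\Sigma_\beta(K)\le N$ indices. If $k$ is the $i$-th slot of a star, define its \emph{edge} as $b_k=e_{\rm hub}-e_{{\rm anchor}\ i}\in\R^N$.

\smallskip
{\it Reference weights.}
For each group, choose orthonormal vectors $g,g_1,\dots,g_n$ and $f_t$, one for each of its stars, in $\R^{2N}$. Different groups use orthogonal subspaces. Call $q\in[1,1+2\zeta]^n$ \emph{admissible} if its entries differ by at most $2\zeta/n$. Let $\bar q$ be its mean and $\xi_i(q)=\bar q-q_i$, and define
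\[
 A_i=-\frac g{\sqrt8}+\frac{g_i}2,\qquad
 H_t(q)=\frac g{\sqrt8}+\sum_i\xi_i(q)g_i+\Bigl(\bar q-\frac34-\|\xi(q)\|^2\Bigr)^{1/2}f_t .
\]
A direct computation gives
\begin{equation}\label{eq:geom}
 \|H_t(q)-A_i\|^2=q_i,\qquad \Bigl\|H_t(q)-\frac g{\sqrt8}-\frac{f_t}2\Bigr\|=O(\zeta).
\end{equation}
For star $t$, let $\lambda_i=1+4n\xi_i(q^t)>0$, so that $\sum_i\lambda_i=n$. With $\epsilon>0$ to be chosen, give the $i$-th slot $k$ of this star the weight $v_k=\epsilon^t\lambda_i(H_t(q^t)-A_i)/\om$. Set
\[
 Y=\sum_{k\le K'}b_k\otimes v_k,\qquad V=\sum_{k\le K'}\om_k\|v_k\|.
\]

\smallskip
{\it Certificates.}
For a star $t$ and an admissible $q'$, define a linear map $\Lambda=\Lambda_{t,q'}:\R^N\to\R^{2N}$ on the basis vectors as follows, always using the scale of the group concerned. The anchors of the groups up to that of $t$ go to $\om A_i$. The hub of a star $t'<t$ goes to $\om H_{t'}(q^{t'})$, and the hub of $t$ goes to $\om H_t(q')$. All other indices go to zero.

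We use the pairing $\langle\Lambda,a\otimes v\rangle=\langle\Lambda a,v\rangle$, and write $q=q^t$. By \eqref{eq:geom}, $\langle\Lambda b_k,v_k\rangle=\om_k\|v_k\|$ on the stars before $t$. Hence, as $\epsilon\to0$,
\begin{equation}\label{eq:value}
 \langle\Lambda,Y\rangle=V+\epsilon^t\varphi_t(q')+O(\epsilon^{t+1}),
\end{equation}
where
\begin{align*}
 2\varphi_t(q')&=2\sum_i\lambda_i\langle H_t(q')-H_t(q),H_t(q)-A_i\rangle\\
 &=\sum_i\lambda_i(q_i'-q_i)-n\|H_t(q')-H_t(q)\|^2 .
\end{align*}
If $q'\ne q$ is a permutation of $q$, the two terms are $2n\|q'-q\|^2$ and $n\|q'-q\|^2$, so $\varphi_t(q')>0$. If $q'=q+se_i$, then $2\varphi_t(q')=\lambda_is+O(s^2)$.

Let $\eta=\om_1^2/(40\om_{K'}^2)$. Fix $s\in(0,\eta/144]$ so small that all the vectors $q^t+se_i$ are admissible with $\varphi_t>0$, and that $s\om_{K'}^2\le\om_{k+1}^2-\om_k^2$ for all $k\le K'$. We call $\Lambda_{t,q'}$ a \emph{certificate} if $q'$ is a nontrivial permutation of $q^t$ or one of the vectors $q^t+se_i$. There are finitely many certificates, and they do not depend on $\epsilon$. By \eqref{eq:value}, we can fix $\epsilon>0$ and $\Delta>0$ such that
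\begin{equation}\label{eq:gap}
 \langle\Lambda,Y\rangle\ge V+\Delta\qquad\text{for every certificate }\Lambda.
\end{equation}

Let $\ee=\{e_i-e_j:1\le i,j\le N\}$. We record two properties of $\Lambda=\Lambda_{t,q'}$, valid for $\zeta$ small. First, with $\om$ and $q$ those of star $t$,
\begin{equation}\label{eq:short}
 \|\Lambda e\|^2\le\om^2q_1\qquad\text{if $e\in\ee$ is not, up to sign, an edge of star }t.
\end{equation}
Indeed, an earlier edge $b_k$ has $\|\Lambda b_k\|=\om_k$. In all other cases, $\Lambda e$ is zero, or the difference of the images of two anchors or two hubs in one group, or a difference of orthogonal vectors. Then \eqref{eq:geom} gives $\|\Lambda e\|^2\le(3/4+O(\zeta))\om^2$. Second, if $k$ is in a star up to $t$, in a group of scale $\om$, then
\begin{equation}\label{eq:exposed}
 \langle\Lambda b_k,\Lambda b_k-\Lambda e\rangle\ge\om^2/5\qquad\text{for all }e\in\ee\setminus\{b_k\}.
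\end{equation}
Indeed, up to $O(\zeta)$, the number $\om^{-2}\langle\Lambda b_k,\Lambda e_j\rangle$ equals $1/2$ at the hub of $b_k$, $-1/2$ at its anchor, and $0$ or $\pm1/4$ at every other $j$.

\smallskip
{\it Choosing a certificate.}
Let $a_1,a_2,\ldots\in\conv\ee$, with $a_k=0$ for some $k\le K'$. We claim that some certificate satisfies
\begin{equation}\label{eq:feasible}
 \|\Lambda a_k\|\le\om_k\qquad\text{for all }k\ge1.
\end{equation}
Write each $a_k$ as a convex combination of the points of $\ee$, using only the point $0$ when $a_k=0$. Call a slot $k\le K'$ \emph{faithful} if $b_k$ or $-b_k$ has coefficient at least $1-\eta$ in $a_k$. Let $t$ be the first star with a slot that is not faithful, and consider the certificates $\Lambda=\Lambda_{t,q'}$.

If $k$ precedes star $t$, then $\pm a_k=b_k-\vartheta(b_k-a)$ with $0\le\vartheta\le\eta$ and $a\in\conv(\ee\setminus\{b_k\})$. By \eqref{eq:exposed},
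\[
 \|\Lambda a_k\|^2\le\om_k^2-\tfrac25\vartheta\om_1^2+16\vartheta^2\om_{K'}^2\le\om_k^2 .
\]
If $k$ follows star $t$, then $\|\Lambda a_k\|^2\le\om^2(q_n+s)\le\om_k^2$ by \eqref{eq:geom}, \eqref{eq:short} and the choice of $s$.

Now let $k$ be in star $t$. Write $a_k=\sum_e\nu_ee$ and $z_e=\Lambda e/\om$, and let $\ee_t$ be the set of edges of the star and their opposites. By \eqref{eq:exposed}, $\|z_e-z_{e'}\|\ge1/6$ for $e\in\ee_t$ and $e'\ne e$. Together with \eqref{eq:short}, this gives
\begin{align*}
 \om^{-2}\|\Lambda a_k\|^2&=\sum_e\nu_e\|z_e\|^2-\frac12\sum_{e,e'}\nu_e\nu_{e'}\|z_e-z_{e'}\|^2\\
 &\le q_1+\sum_{e\in\ee_t}\nu_e\Bigl(\|z_e\|^2-q_1-\frac{1-\nu_e}{72}\Bigr).
\end{align*}
The terms with $\nu_e\le1/2$ are nonpositive, since $2\zeta\le1/144$. Say that the $i$-th edge of the star \emph{leads} in slot $k$ if it or its opposite has coefficient $\nu>1/2$. If no edge leads, then $\|\Lambda a_k\|^2\le\om^2q_1\le\om_k^2$. If edge $i$ leads, then, since $q_i'\ge q_1$,
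\begin{equation}\label{eq:lead}
 \om^{-2}\|\Lambda a_k\|^2\le q_i'-(1-\nu)/144 .
\end{equation}
Order the edges of the star by the first of its slots in which they lead, putting last those that never lead, and let $\pi(i)$ be the rank of edge $i$. If edge $i$ leads in the $j$-th slot, then $\pi(i)\le j$.

If $\pi$ is not the identity, take $q_i'=q_{\pi(i)}$. Then \eqref{eq:lead} gives \eqref{eq:feasible}. If $\pi$ is the identity, take $q'=q+se_i$, where the $i$-th slot is not faithful. Only the slots $j\ge i$ in which edge $i$ leads need a further check. For $j>i$ we have $q_i+s\le q_j$. For $j=i$ we have $(1-\nu)/144>\eta/144\ge s$. This proves the claim.

\smallskip
{\it The data.}
Let $x_i=R(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N,1)$ and $\mathcal L(y,y')=R\|y-y'\|^2$, with $R$ large. Write $(\nabla F)_i=F_i-F_{i-1}$, with indices modulo $N$. Each edge $b_k$ is $\nabla$ of the indicator of a cyclic interval. A line strictly separates such an interval from its complement, so the indicator is computed on the data by a neuron with zero bias and incoming weights $O(1/R)$. Place this neuron in slot $k$, with $w_k=\om_kv_k$, and let $y=(y_i)$ be the outputs of the resulting network. Then $y$ does not depend on $R$, we have $\nabla y=Y$, and
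\[
 \min\cS\le V+O(1/R).
\]

Conversely, the values of any neuron on the data form a vector in $[0,1]^N$ whose superlevel sets are cyclic intervals, possibly empty or full. This vector is an average of their indicators, so its image under $\nabla$ lies in $\conv\ee$. Take any network with $w_k=0$ for some $1\le k\le K'$. Its outputs $F$ satisfy $\nabla F=\sum_{k\ge1}a_k\otimes\beta_kw_k$ with $a_k\in\conv\ee$, and we may put $a_k=0$ in the empty slot. By \eqref{eq:feasible} and \eqref{eq:gap},
\[
 \|\mu_1\|_{\TV}\ge\langle\Lambda,\nabla F\rangle\ge V+\Delta-B\|F-y\|,
\]
where $B$ depends only on the finite set of certificates. Adding the risk $R\|F-y\|^2/N$ gives $\cS(\mu)\ge V+\Delta-B^2N/(4R)$. For large $R$, no such network is a minimizer.
\end{proof}

\section{Conclusions and future work}

The widths in the representer theorem for deep integral RKBS can be reduced to $N(N+1)/2$, and no further. For fully connected layers, permuting neurons gives much more: the damping sets the exponent of the worst-case width, which takes every value between one and two.

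Some questions remain open. We have not determined whether the logarithm in \eqref{eq:main} is necessary. It does not affect the order in $N$ for geometric or polynomial damping. Theorem~\ref{thm:lower} uses one hidden layer and many outputs, and we do not know whether deep discrete networks with scalar output attain the same widths. Finally, our bounds concern global minimizers and are uniform in the strength of the regularization, while both lower bounds use weak regularization.

\begin{thebibliography}{99}

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences} 74 (2008).

\bibitem{shallow} F.~Bartolucci, E.~De Vito, L.~Rosasco and S.~Vigogna. Understanding neural networks with reproducing kernel Banach spaces. \emph{Applied and Computational Harmonic Analysis} 62 (2023).

\bibitem{BDRV} F.~Bartolucci, E.~De Vito, L.~Rosasco and S.~Vigogna. Neural reproducing kernel Banach spaces and representer theorems for deep networks. arXiv:2403.08750 (2024).

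\bibitem{HS} B.~Hassibi and D.~G.~Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. \emph{Advances in Neural Information Processing Systems} 5 (1992).

\bibitem{HSB} T.~J.~Heeringa, L.~Spek and C.~Brune. Deep networks are reproducing kernel chains. arXiv:2501.03697 (2025).

\bibitem{HSY} X.~Huang, L.~Shi and M.~Yan. Nonconvex sorted $\ell_1$ minimization for sparse approximation. arXiv:1409.8179 (2014).

\bibitem{JGHG} A.~Jacot, E.~Golikov, C.~Hongler and F.~Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. \emph{Advances in Neural Information Processing Systems} 35 (2022).

\bibitem{NN} J.~Nakhleh and R.~D.~Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546 (2026).

\bibitem{OP} G.~Ongie and R.~Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954 (2026).

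\bibitem{PN} R.~Parhi and R.~D.~Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. \emph{SIAM Journal on Mathematics of Data Science} 4 (2022).

\bibitem{Puk} F.~Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem{SP} G.~Sagnol and E.~Pauwels. An unexpected connection between Bayes $A$-optimal designs and the group lasso. \emph{Statistical Papers} 60 (2019).

\bibitem{SPLN} J.~Shenouda, R.~Parhi, K.~Lee and R.~D.~Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. \emph{Journal of Machine Learning Research} 25 (2024).

\end{thebibliography}

\appendix

\section{Variational lemmas for a single layer}\label{sec:app}

Throughout, $H$ is a Hilbert space. The first lemma is a standard reduction, of the kind used in \cite{SPLN}.

\begin{lem}\label{lem:finite}
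Let $a\in\cc_0(\Theta,\R^N)$ and $\mu\in\mm(\Theta,H)$. There is a measure $\nu$ supported on at most $N^2+1$ points such that $\|\nu\|_{\TV}\le\|\mu\|_{\TV}$ and $\int a_i\,{\rm d}\nu=\int a_i\,{\rm d}\mu$ for $i=1,\dots,N$.
\end{lem}

\begin{proof}
Projecting $\mu$ onto the span of the $N$ integrals preserves them and does not increase the norm. So we may assume that $\dim H\le N$ and, after scaling, that $\|\mu\|_{\TV}=1$. Write ${\rm d}\mu=g\,{\rm d}|\mu|$ with $\|g\|=1$. Then $\int a\otimes g\,{\rm d}|\mu|$ lies in the convex hull of the compact set $\{a(\theta)\otimes u:\theta\in\Theta\cup\{\infty\},\ \|u\|\le1\}$, where $a(\infty)=0$. The claim follows from Carath\'eodory's theorem.
\end{proof}

In the remaining lemmas, $a_k\in\R^N$ and $w_k\in H\setminus\{0\}$ are indexed by a countable set and satisfy \eqref{eq:excess}. The notation $m_k$, $u_k$, $E(h)$ and the notion of move are those in the proof of Theorem~\ref{thm:main}.

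\begin{lem}[First-order optimality]\label{lem:first}
There is a linear map $\Lambda:\R^N\to H$ with $\Lambda a_k=u_k$ for all $k$. Every move satisfies $\sum_k\langle u_k,h_k\rangle=0$ and $E(h)=\sum_kD_k$, where
\[
 D_k=\|w_k+h_k\|-m_k-\langle u_k,h_k\rangle\le\min\Bigl\{2\|h_k\|,\frac{\|h_k\|^2}{2m_k}\Bigr\}.
\]
Moreover, $D_k=0$ if $h_k=tu_k$ with $t\ge-m_k$.
\end{lem}

\begin{proof}
The function $s\mapsto E(sh)$ is minimal at zero, where its derivative is $\sum_k\langle u_k,h_k\rangle$. Hence this sum vanishes. Given a finite relation $\sum_kc_ka_k=0$, the moves $h_k=c_ky$, $y\in H$, show that $\sum_kc_ku_k=0$. So $a_k\mapsto u_k$ extends to a linear map. The first bound on $D_k$ is the triangle inequality, and the second follows from $\|w_k+h_k\|\le(m_k^2+\|w_k+h_k\|^2)/(2m_k)$. The last claim is immediate.
\end{proof}

The next lemma removes a neuron and compensates by least squares, an idea familiar from pruning \cite{HS}. The numbers $\tau_k$ are leverage scores.

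\begin{lem}[Deleting a neuron]\label{lem:delete}
Let $J$ be a finite set of indices. There are numbers $\tau_k\in(0,1]$, $k\in J$, with $\sum_k\tau_k\le N$ and the following property. If $\tau_k\le1/2$, there is a move supported on $J$ with $h_k=-w_k$ and
\[
 E(h)\le\sum_{j\ne k}\frac{\|h_j\|^2}{2m_j}\le\tau_km_k .
\]
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection of $\R^J$ onto the row space of the matrix with columns $\sqrt{m_j}\,a_j$, and let $\tau_k=P_{kk}$. Then $\sum_k\tau_k\le N$, and $\tau_k>0$ because $\Lambda a_k\ne0$. If $\tau_k\le1/2$, the vector $c=(I-P)e_k/(1-\tau_k)$ satisfies
\[
 c_k=1,\qquad\sum_jc_j\sqrt{m_j}\,a_j=0,\qquad\sum_{j\ne k}c_j^2=\frac{\tau_k}{1-\tau_k}\le2\tau_k .
\]
Take $h_j=-c_j\sqrt{m_j/m_k}\,w_k$ and apply Lemma~\ref{lem:first}.
\end{proof}

The last lemma uses both bounds on $D_k$: the quadratic one on large weights and the linear one on small weights. Choosing a basis of maximal volume is a classical device going back to Auerbach, see also \cite{AK}.

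\begin{lem}[Exchange across scales]\label{lem:scales}
Let $0<\ve\le1/8$. Suppose that $2N+2$ indices, relabeled $1,\dots,2N+2$, satisfy $m_{j+1}\le\ve^5m_j$ for $j\le2N+1$. Then there are $s\le2N+1$ and a move with
\[
 h_s=-w_s,\qquad h_{s+1}=m_su_{s+1},\qquad E(h)<8\ve m_s .
\]
\end{lem}

\begin{proof}
Among the vectors $\ve^ja_j$, choose a basis $(\ve^ba_b)_{b\in I}$ of their span whose determinant has maximal absolute value. By Cramer's rule,
\[
 a_j=\sum_{b\in I}c_{jb}\,\ve^{b-j}a_b,\qquad|c_{jb}|\le1 .
\]
Since $|I|\le N$, one of the $N+1$ pairs $\{1,2\},\{3,4\},\dots$ is disjoint from $I$. Call it $\{s,s+1\}$. Define $h_s$ and $h_{s+1}$ as in the statement, let
\[
 h_b=-c_{sb}\,\ve^{b-s}h_s-c_{s+1,b}\,\ve^{b-s-1}h_{s+1},\qquad b\in I,
\]
and let all other $h_j$ vanish. This is a move, with $D_s=D_{s+1}=0$ and $\|h_b\|\le2m_s\ve^{b-s-1}$.

If $b=s+1+j$ with $j\ge1$, then $D_b\le2\|h_b\|\le4m_s\ve^j$. If $b=s-j$ with $j\ge1$, then $m_b\ge\ve^{-5j}m_s$, so
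\[
 D_b\le\frac{\|h_b\|^2}{2m_b}\le2m_s\ve^{3j-2}\le2m_s\ve^j .
\]
Summing over $j$ gives $E(h)\le6m_s\ve/(1-\ve)<8\ve m_s$.
\end{proof}

\end{document}
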